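# Semantic Mapping with Shared Features: The Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained model can be moved to a new feature space once we know which new feature plays the role of which old one. Ye et al. (2018) infer this map from unlabeled, unpaired data and a few shared features, but give no guarantee for it. Without shared features, the task is known as covariance alignment. Its minimax rate is $d^{3/2}/n$ up to logarithms, and no polynomial-time estimator is known to attain it. We prove that any constant fraction of randomly shared features removes the computational obstacle, for *every* covariance matrix. Our Shared feaTure Anchored MaPping (STAMP) framework attains the minimax rate up to logarithmic factors in polynomial time. Under adversarial entrywise noise, it identifies each feature up to approximate symmetries, at a resolution within logarithmic factors of the best possible. As a special case, an isomorphism between two arbitrary graphs can be found in polynomial time once a random 1% of some isomorphism is revealed.

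## 1. Introduction

Models often outlive the features they were trained on. Sensors are rewired, hospitals recode their records, and two laboratories measure the same unnamed compounds in different orders. Labels are scarce in the new environment, and usually no instance has been recorded in both formats. What remains is the old model, unlabeled data on each side, and a few features whose identity survived the change.

The *learnware* view (Zhou, 2016) asks that a model stay reusable in this situation. Ye et al. (2018) respond with REFORM, which transports the coefficients of a model along a semantic map between features. Their EMIT strategy finds the map by describing each feature through the shared ones, and it is tested with a random 10% of the features shared. Their theorem, however, begins after the map has been found. It does not say whether a few shared features suffice to find it.

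Two obstacles appear even when the new features are a permutation of the old ones. First, shared features can say nothing directly about most of the others. Suppose that correlations follow the edges of a cubic graph and that each feature is shared with probability 0.1. Then about 73% of the remaining features have no shared neighbor, and their population regression coefficients on the shared features all vanish. Second, using the correlations *among* unshared features leads to quadratic assignment. Han et al. (2023) found the minimax rate of this problem without shared features, and left a polynomial-time optimal estimator as an open problem.

This paper constructs such an estimator, up to logarithmic factors, when a random fraction of the features is shared and the two samples have equal size. Only a norm bound is assumed on the covariance. The overlap does not improve the statistical exponent, so its benefit is computational. It splits every matrix into a rigid part, which can be matched exactly by group theory, and small fragments, which can be matched by transport.

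We state the guarantees first and then describe the two components of STAMP. Related work and a conclusion follow. All proofs are in the supplementary material.

## 2. Notations

The former and current feature sets $V$ and $V'$ have $d$ elements each and are related by an unknown bijection $\pi:V\to V'$. Each feature belongs to the shared set $S\subseteq V$ with a known probability $\alpha$, independently of the other features and of the data. The learner is given $\pi$ on $S$. Put

$$L=\lceil 40\alpha^{-1}\ln d\rceil .$$

We write $x\lesssim y$ if $x\le L^{c}y$ for an absolute constant $c$. "With high probability" (w.h.p.) means with probability $1-O(1/d)$.

A randomized algorithm is *efficient* if its running time is a polynomial in the input size times $\exp((\log L)^{O(1)})$. This is polynomial time for every constant $\alpha$, and even for $\alpha\ge\exp(-(\log d)^{c_0})$ with a small absolute constant $c_0>0$.

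Medians are lower medians, and $\mathrm{soft}_t(x)=\mathrm{sign}(x)(|x|-t)_+$.

## 3. Model Reuse and STAMP

We first treat the statistical problem, and then allow arbitrary perturbations between the tasks.

### 3.1. Semantic Mapping at the Minimax Rate

The former task provides $n$ independent samples $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is unknown and $\|\Sigma\|_{\rm op}\le1$. Independently, the current task provides $n$ samples $Y$ with $(Y_{\pi i})_{i\in V}\sim\mathcal N(0,\Sigma)$. Since $\pi$ need not be identifiable, we measure a bijection $\hat\pi$ by the loss of Han et al. (2023):

$$\mathrm{Loss}(\hat\pi)=\sum_{i,j}(\Sigma_{ij}-\Sigma_{\sigma i,\sigma j})^2,\qquad \sigma=\pi^{-1}\hat\pi .$$

**Theorem 1.**

*(a) There is an efficient estimator that, for every $\Sigma$ and $\pi$, w.h.p. returns a bijection with*

$$\mathrm{Loss}(\hat\pi)\le\Big(\frac{\log d}{\alpha}\Big)^{O(1)}\frac{d^{3/2}}{n}.$$

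*(b) Let $\alpha\le1/2$, $n\ge\sqrt d$, and let $d$ be large. For every estimator there are $\Sigma$ and $\pi$ for which $\mathrm{Loss}\ge c\,d^{3/2}/n$ with probability at least $1/40$, where $c>0$ is absolute.*

For constant $\alpha\le 1/2$, constant loss therefore takes $\tilde\Theta(d^{3/2})$ unlabeled samples, with or without a limit on computation. This is well below the $d^2$ samples needed to estimate $\Sigma$ to the same accuracy.

Removing the overlap would put graph isomorphism in randomized polynomial time. Indeed, encode a graph with adjacency matrix $A$ as $\Sigma=(I+A/d)/2$ and take $n=d^4$. Every non-isomorphism has loss at least $1/(4d^2)$, so a minimax estimator must return an isomorphism.

### 3.2. Reuse under Arbitrary Perturbations

Real features are rarely exact copies of each other. Let $A$ and $B$ be any symmetric matrices on $V$ and $V'$, such as covariances or co-occurrence frequencies, fixed before $S$ is drawn. We assume only that, for a known $\varepsilon>0$,

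$$|A_{ij}-B_{\pi i,\pi j}|\le\varepsilon\quad\text{for all }i,j.\tag{1}$$

A *$\gamma$-symmetry* is a permutation $\sigma$ of $V$ that fixes $S$ pointwise and satisfies $|A_{ij}-A_{\sigma i,\sigma j}|\le\gamma$ for all $i,j$.

**Theorem 2.** *Under Eq. 1, efficient algorithms find the following w.h.p.*

*(a) A map $\phi:V\to V'$ such that, for each $i$, we have $\phi(i)=\pi(\sigma i)$ for some $\gamma$-symmetry $\sigma$, which may depend on $i$. Here $\gamma\lesssim\varepsilon$.*

*(b) A bijection $\hat\pi$ with $|A_{ij}-B_{\hat\pi i,\hat\pi j}|\lesssim(\lambda_i+\lambda_j)\varepsilon$ for all $i,j$, where the numbers $\lambda_i\ge1$ satisfy $\sum_i\lambda_i\lesssim d$ and $\sum_i\lambda_i^2\lesssim d^{3/2}$.*

The resolution in part (a) is nearly optimal for each individual matrix $A$. If $\sigma$ is an $\varepsilon$-symmetry, the input $B=A$ is consistent with both $\pi=\mathrm{id}$ and $\pi=\sigma$. No method can distinguish the two.

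For model reuse, part (a) says that every feature fixed by all $\gamma$-symmetries is recovered exactly. A pre-trained model that reads only such features, even a black box, can then be run on the current task with no labels.

The adjacency matrices of isomorphic graphs satisfy Eq. 1 for every $\varepsilon>0$. Taking $\varepsilon$ small in part (b) gives the following.

**Corollary.** *Let $\pi$ be an isomorphism between two arbitrary graphs, revealed at each vertex independently with a constant probability. Then an isomorphism can be found in polynomial time w.h.p.*

## 4. Framework Implementations

The set $S$ is distributed as the union of two, three or four independent random sets with a common rate $\beta\ge\alpha/4$. The learner can sample these *batches* from their conditional law given $S$. Each stage of STAMP uses a fresh batch.

### 4.1. Separating the Rigid Part

A *candidate graph* is a bipartite graph between $V$ and $V'$ that contains all edges $(i,\pi i)$.

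**Proposition 3.** *Assume Eq. 1. Let $\Lambda_0$ be a given candidate graph, and let $S_1,S_2$ be batches independent of $(A,B,\Lambda_0)$. W.h.p., an efficient algorithm finds*

- *a candidate graph $\Lambda\subseteq\Lambda_0$, whose path metric we denote by $\mathrm{dist}$;*
- *a number $\omega$ with $\varepsilon\le\omega\lesssim\varepsilon$, and symmetric matrices $E$ on $V$ and $E'$ on $V'$;*
- *a set $Z\supseteq S_1\cup S_2$, and a bijection $g:Z\to\pi Z$ equal to $\pi$ on $S_1\cup S_2$.*

*They have the following properties.*

*(P1) $|A_{ii}-B_{vv}|\le\omega\,\mathrm{dist}(i,v)$. If $i,j$ are not both in $Z$, then*
$$|(A-E)_{ij}-(B-E')_{vw}|\le\omega\,(\mathrm{dist}(i,v)+\mathrm{dist}(j,w)).$$

*(P2) $|E_{ij}-E'_{\pi i,\pi j}|\le\omega$, and each row of $E$ has $O(L^2)$ entries of modulus above $\omega$.*

*(P3) For $i,j\in Z$, we have $\mathrm{dist}(i,gi)\lesssim1$ and $|A_{ij}-B_{gi,gj}|\le\omega$.*

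*(P4) The graph of pairs with $|E_{ij}|>\omega$ has no edge between $Z$ and $F=V\setminus Z$. Its components in $F$ have fewer than $L$ vertices.*

Thus $A$ is a smooth matrix plus an essentially sparse one. All large components of the sparse part lie in $Z$, and $g$ already matches them.

### 4.2. Transporting the Fragments

A *fragmented graph* has vertices labeled by points of $(V\cup V',\mathrm{dist})$ and real weights on pairs of distinct vertices. Its nonzero pairs must form components with fewer than $L$ vertices. The *distortion* at $i$ of a bijection $f$ between two such graphs, with weights $e$ and $e'$, is

$$c_f(i)=\max\Big\{\mathrm{dist}(i,fi),\ \max_{j\ne i}|e_{ij}-e'_{fi,fj}|\Big\}.$$

Distortion is preserved by inversion and is subadditive under composition.

Give $F$ and $F'=\pi F$ the weights $e=\mathrm{soft}_2(E/\omega)$ and $e'=\mathrm{soft}_2(E'/\omega)$. By (P2) and (P4), both are fragmented graphs and $c_\pi\le1$.

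Take any bijection $f:F\to F'$, and extend it to $\hat\pi$ by either $g$ or $\pi$ on $Z$. Put $\lambda_i=c_f(i)$ on $F$ and $\lambda_i=1$ on $Z$. Thresholding moves an entry of $E$ or $E'$ by at most $2\omega$, so (P1)–(P4) give

$$\mathrm{dist}(i,\hat\pi i)\lesssim\lambda_i,\qquad |A_{ij}-B_{\hat\pi i,\hat\pi j}|\lesssim(\lambda_i+\lambda_j)\varepsilon.\tag{2}$$

**Proposition 4.** *Given a fresh batch $S_3$, an efficient algorithm finds w.h.p. a bijection $f:F\to F'$ with $\sum_i c_f(i)\lesssim d$ and $\sum_i c_f(i)^2\lesssim d^{3/2}$.*

The difficulty is that a threshold can cut the two sides into different fragments. Greedy multiscale matching controls the first sum, but its last few vertices may travel too far for the second. We use the shared features as a statistical sample of the true transport plan. This sample locates the places where the two fragmentations disagree, and we repair the greedy matching there.

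## 5. Related Work

Other approaches to changing feature spaces use instances observed in both spaces (Hou et al., 2017; Kwon & Ham, 2026), or impute features whose identities are known (Zheng et al., 2026). The idea of describing features through a shared subset, with unpaired data, is taken from Ye et al. (2018).

The closest statistical work is Han et al. (2023). We use their model and loss, and our lower bound follows their use of a random covariance. Their optimal estimators solve quadratic assignment problems. Computing related distortion and Gromov–Wasserstein distances is NP-hard (Breitung et al., 2026). Sampling a few correspondences gives additive approximations for dense instances (Arora et al., 2002), but these do not resolve sparse structure.

Recovery guarantees for seeded graph matching typically concern correlated random graphs (Mossel & Xu, 2018; Fraiman & Nisenzon, 2026), and smoothed isomorphism perturbs the edges (Anastos et al., 2025). In Theorem 2, only the shared set is random.

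Several of our tools have earlier sources. The first step of Proposition 3 is a noisy relative of valence reduction (Zemlyachenko et al., 1985), in which the algorithm chooses the vertices to fix. Small color classes are handled as in Babai (1979) and Luks (1982), with Babai (2016) as a subroutine. Greedy multiscale transport goes back to Charikar (2002) and Indyk & Thaper (2003). The interpolation in Proposition 4 is a linear Lipschitz extension in the spirit of Lee & Naor (2005).

## 6. Conclusion

A small random overlap makes semantic mapping tractable for every covariance matrix, at the minimax rate up to logarithms. The exponents of the logarithms are large, so STAMP is a complexity result and not yet a practical method. Future work may address the sharper rate for very unequal sample sizes, and feature sets that correspond only in part.

---

# Supplementary Material

## A. Tools

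We use two published algorithmic results.

**String isomorphism** (Babai, 2016). Given generators of a permutation group on $N$ points and two colorings of the points, one can compute the group elements that carry one coloring to the other in time $\exp((\log N)^{O(1)})$. The answer is empty or a coset, described by generators and a representative. In particular, isomorphisms between graphs with colored vertices and edges can be found in quasipolynomial time.

**Random partitions** (Bartal, 1996; Fakcharoenphol et al., 2004). For a metric on $N$ points, one can sample in polynomial time nested partitions with the following properties. Parts at level $k$ have diameter at most $2^k$, and two points at distance $s$ are separated at level $k$ with probability $O(s\log N/2^k)$. One can also sample a dominating tree metric that stretches each distance by $O(\log N)$ in expectation. We apply these results separately to each connected component of a graph.

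A batch misses a fixed set of $L$ features with probability at most $d^{-10}$.

**Lemma 5.** *Let $\Phi$ be a symmetric matrix on $V$ and $S_*$ a batch independent of it. Put $D(i,i')=\max_{s\in S_*}|\Phi_{is}-\Phi_{i's}|$. W.h.p., every pair $i,i'$ has a set $\mathcal O(i,i')$ of at most $L$ indices such that*

$$\max_{j\notin \mathcal O(i,i')}|\Phi_{ij}-\Phi_{i'j}|\le D(i,i'),\qquad \sum_{j\notin \mathcal O(i,i')}(\Phi_{ij}-\Phi_{i'j})^2\le L\sum_{s\in S_*}(\Phi_{is}-\Phi_{i's})^2 .$$

*Proof.* Sort the indices by decreasing $|\Phi_{ij}-\Phi_{i'j}|$ and cut them into blocks of size $L$. W.h.p. the batch meets every full block, for all pairs $i,i'$. Let $\mathcal O(i,i')$ be the first block. Each later entry is bounded by a sampled entry of the preceding block. ∎

Write $\mathrm{med}(I,J)$ for the median of $\Phi$ on $I\times J$.

**Lemma 6.** *Assume the conclusion of Lemma 5, and let $I,J,I',J'$ denote sets of size at least $9L$.*

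*(a) Suppose $D(i,x)\le\rho$ for all $x\in I$. Then all but $4L$ indices $j$ have the following property: $|\Phi_{ij}-\mathrm{med}(I,J)|\le2\rho$ whenever $D(j,y)\le\rho$ for all $y\in J$.*

*(b) $|\mathrm{med}(I,J)-\mathrm{med}(I',J')|\le\max_{I\times I'}D+\max_{J\times J'}D$.*

*Proof.* (a) At most $4L$ indices $j$ lie in $\mathcal O(i,x)$ for more than a quarter of the $x\in I$. For any other $j$, a fraction at least $1-\frac14-\frac19>\frac12$ of the pairs $(x,y)\in I\times J$ have $j\notin \mathcal O(i,x)$ and $x\notin \mathcal O(j,y)$. These pairs satisfy $|\Phi_{ij}-\Phi_{xy}|\le2\rho$.

(b) Draw $x,y,x',y'$ independently and uniformly from $I,J,I',J'$. With probability at least $7/9$, we have $y\notin \mathcal O(x,x')$ and $x'\notin \mathcal O(y,y')$, so that $|\Phi_{xy}-\Phi_{x'y'}|\le D(x,x')+D(y,y')$. With probability at least $1/4$, we have $\Phi_{xy}\ge\mathrm{med}(I,J)$ and $\Phi_{x'y'}\le\mathrm{med}(I',J')$. The two events intersect, which gives one inequality. The other is symmetric. ∎

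## B. Proof of Proposition 3

Each component of a candidate graph has the form $C\cup\pi C$, and we call $C$ a *class*. The algorithm therefore knows $\pi C$ for each class $C$. Any vertex in a class of size at least $k$ belongs to a $k$-subset of the class whose pairwise graph distances are at most $2(k-1)$.

### B.1. Smooth plus sparse

Apply Lemma 5 to $A$ and $S_1$, and call the resulting distance $D_1$. Let $\Lambda_1$ consist of the edges $(i,v)$ of $\Lambda_0$ such that

- $|A_{ii}-B_{vv}|\le\varepsilon$;
- $|A_{is}-B_{v,\pi s}|\le\varepsilon$ for all $s\in S_1$;
- $v=\pi i$ whenever $i\in S_1$ or $v\in\pi S_1$.

Then $D_1\le\varepsilon\,\mathrm{dist}_{\Lambda_1}$. Call the vertices of a component of $\Lambda_1$ *pinned* if its class has fewer than $9L$ elements, and *crowded* otherwise. Put $\rho=18L\varepsilon$. A pinned class has $D_1$-diameter at most $\rho$. For each crowded $i\in V$, fix a set $N(i)$ of $9L$ vertices within $D_1$-distance $\rho$ of $i$.

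For a pinned class $C$, let $\mu_C(i)$ be the median of $(A_{ij})_{j\in C}$, and let $\mu'_C(v)$ be the median of $(B_{vw})_{w\in\pi C}$. Let $\Lambda$ consist of the edges of $\Lambda_1$ with $|\mu_C(i)-\mu'_C(v)|\le\varepsilon$ for all pinned $C$. It is again a candidate graph.

Define a symmetric matrix $M$, on pairs that are not both pinned, by

$$M_{ij}=\begin{cases}\mathrm{med}(N(i),N(j))&i,j\text{ crowded},\\ \mu_C(i)&i\text{ crowded},\ j\in C\text{ pinned}.\end{cases}$$

Choose any $\Lambda$-neighbor $\tau v$ of each $v\in V'$, and set $M'_{vw}=M_{\tau v,\tau w}$. Put $E=A-M$ and $E'=B-M'$, except that $E$ and $E'$ are zero on pairs of pinned vertices.

For $i,j$ not both pinned,

$$|M_{ij}-M'_{vw}|\le(\mathrm{dist}(i,v)+\mathrm{dist}(j,w)+2)\varepsilon+4\rho.\tag{3}$$

This follows from Lemma 6(b) when both are crowded, and from the definition of $\Lambda$ otherwise. Hence $|E_{ij}-E'_{\pi i,\pi j}|\le\eta:=80L\varepsilon$ for all $i,j$.

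We claim that each row of $E$ has at most $\Delta:=16L^2$ entries of modulus above $\eta$. There are three cases.

*A pinned row $j\in C$.* If $|A_{xj}-\mu_C(x)|>\rho$, then $x\in \mathcal O(j,j')$ for at least half of the $j'\in C$. At most $2L$ vertices $x\in V$ have this property.

*A crowded row $i$ and crowded columns.* By Lemma 6(a), at most $4L$ entries exceed $2\rho$.

*A crowded row $i$ and pinned columns.* Suppose $q$ of these entries exceed $3\rho$, and take $x\in N(i)$. The pinned classes that meet $\mathcal O(i,x)$ contain at most $9L^2$ columns. Any other of the $q$ columns, say $j\in C$, has $|A_{xj}-\mu_C(x)|>\rho$, because the entry and the median each move by at most $\rho$. Counting the pairs $(x,j)$ with the first case gives $9L(q-9L^2)\le2Lq$. So $q\le12L^2$, and the claim follows.

### B.2. A metric that tolerates noise

Set

$$b=9L\big[4L+(4L+1)(L+1)(\Delta+1)^2\big],\qquad T=2L+3,\qquad \nu=\frac1{20b},$$

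$$\eta'=3b^2\varepsilon,\qquad t_0=\eta(1+T^2/\nu),\qquad t_1=t_0+2\eta',\qquad \omega=t_0+4\eta'.$$

Then $\omega\lesssim\varepsilon$. Let $H_t$ be the graph on $V$ of pairs with $|E_{ij}|>t$. Give each pair of distinct vertices the length

$$\max\Big\{1,\ T-\frac{\nu\,(|E_{ij}|-\eta)_+}{T\eta}\Big\},$$

and let $\delta$ be the shortest-path metric. Define $\delta'$ from $E'$ in the same way.

Edges of $H_{t_0}$ have length 1. Pairs of length below $T$ are edges of $H_\eta$, which has maximum degree at most $\Delta$. A shortest path has at most $T$ edges, and $\pi$ changes each length by at most $\nu/T$. Therefore $|\delta(i,j)-\delta'(\pi i,\pi j)|\le\nu$.

Now use $S_2$. W.h.p. the following two events hold.

- Lemma 5 holds for $\delta$ and $S_2$. Call the resulting distance $D_2$.
- For $t\in\{t_0,t_1\}$, every vertex whose $H_t$-component has at least $L$ vertices lies in a connected $L$-subset that meets $S_2$. To see this, fix one such subset per vertex in advance.

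The *core sets* are the pinned classes and the singletons of $S_2$. Their union is the *core*, and it contains $S_1$. Let $\Lambda_2$ consist of the edges $(i,v)$ of $\Lambda$ with $|\delta(i,C)-\delta'(v,\pi C)|\le\nu$ for all core sets $C$. It is a candidate graph. Since $\nu<1$, each core set is a union of $\Lambda_2$-classes.

Let $Z_t$ be the set of vertices connected to the core in $H_t$, including the core itself.

**Lemma 7.** *The $\Lambda_2$-class of any $i\in Z_{t_0}$ has at most $b$ elements.*

*Proof.* Some core set $C_0$ has $\delta(i,C_0)\le L$. This is immediate if the $H_{t_0}$-component of $i$ has fewer than $L$ vertices, and otherwise it follows from the second event above.

Suppose the class has more than $b$ elements. Choose $b+1$ of them, including $i$, at pairwise $\Lambda_2$-distance at most $2b$. Their distances to each core set agree within $2b\nu=0.1$, so all of them are within $L+1$ of $C_0$. Since $|C_0|<9L$, a subset $C$ with $|C|>b/(9L)$ lies within $L+1$ of a single vertex. Distances in $C$ are below $T$, so the corresponding shortest paths use only edges of $H_\eta$. Moreover, $D_2\le0.1$ on $C$.

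Let $m$ be the median of $\delta$ on $C\times C$. Call $(u,u')\in C\times C$ *typical* if $|\delta(u,u')-m|\le0.2$. By Lemma 6(a), each $u\in C$ has at most $4L$ atypical partners.

Fix $x\in C$ and a typical partner $x^*$. Let $Y=\{y:\delta(x,y)<m/2-0.2\}$. For $y\in Y$,

$$\delta(x^*,y)-\delta(x,y)\ge m-0.2-2\delta(x,y)>0.2 .$$

Hence $Y\subseteq \mathcal O(x,x^*)$ and $|Y|\le L$. The set $Y^+$ of vertices within two $H_\eta$-edges of $Y\cup\{x\}$ has size at most $(L+1)(\Delta+1)^2$.

Let $u\notin Y^+$ be a typical partner of $x$. On a shortest path from $x$ to $u$, let $y(u)\in Y^+$ be the vertex two steps after the last vertex in $Y\cup\{x\}$. The first of these steps leaves $Y$, and the second has length at least 1. Thus $\delta(x,y(u))\ge m/2+0.8$, and so $\delta(y(u),u)\le m/2-0.6$.

Vertices with the same $y(u)$ are therefore within $m-1.2$ of each other and form atypical pairs. At most $4L$ vertices can share one value of $y(u)$. It follows that $|C|\le4L+(4L+1)|Y^+|\le b/(9L)$, a contradiction. ∎

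### B.3. Exact matching of the small classes

Let $R$ be the union of the $\Lambda_2$-classes of size at most $b$. By Lemma 7, $Z_{t_0}\subseteq R$. Color the vertices of $R$ and $\pi R$ by their components in $\Lambda_2$.

For each pair of classes $C_1,C_2\subseteq R$, collect the at most $2b^2$ entries of $A$ on $C_1\times C_2$ and of $B$ on $\pi C_1\times\pi C_2$. Link values that differ by at most $\varepsilon$, and color each entry by its connected cluster.

The map $\pi$ preserves all colors. Conversely, any color-preserving bijection $g:R\to\pi R$ satisfies

$$\mathrm{dist}(i,gi)\le2b,\qquad |A_{ij}-B_{gi,gj}|\le2b^2\varepsilon,\qquad |E_{ij}-E'_{gi,gj}|\le\eta'.\tag{4}$$

The last bound uses Eq. 3.

All such bijections can be found efficiently. Start with the coset of bijections that preserve vertex colors, and impose the colors of one block $C_1\times C_2$ at a time. Each step is a string isomorphism problem for the action of the current group on at most $b^2$ pairs. Its solution lifts to the current group in polynomial time (Seress, 2003). There are at most $d^2$ steps. We obtain one bijection $g$, and generators of the group $\Gamma$ of color-preserving permutations of $R$.

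Put $Z=\Gamma Z_{t_1}$, the union of the orbits that meet $Z_{t_1}$. Since $\pi^{-1}g\in\Gamma$, we have $gZ=\pi Z$. The vertices of $S_1\cup S_2$ are singleton classes, so $g=\pi$ on them. As $Z$ contains all pinned vertices, (P1)–(P3) follow from Section B.1 and Eq. 4.

It remains to prove (P4). Every $h\in\Gamma$ preserves the core. Applying Eq. 4 to $\pi h$ gives $|E_{ij}-E_{hi,hj}|\le2\eta'$ on $R$. So $h$ maps $H_{t_1}$-paths ending in the core to $H_{t_0}$-paths ending in the core, and $Z\subseteq Z_{t_0}$.

Suppose that $u=hi$ with $i\in Z_{t_1}$, and that $|E_{uj}|>\omega$. Then $j\in Z_{t_0}\subseteq R$ and $|E_{i,h^{-1}j}|>t_1$. Hence $h^{-1}j\in Z_{t_1}$ and $j\in Z$. So no edge of $H_\omega$ leaves $Z$.

Finally, every $H_{t_1}$-component with at least $L$ vertices meets $S_2$, and therefore lies in $Z$. This proves (P4). ∎

## C. Proof of Proposition 4

**Lemma 8.** *Suppose two fragmented graphs on $N$ vertices admit a bijection of total distortion at most $D$, where $D$ is known and $N\le D\lesssim d$. An efficient algorithm finds a bijection of total distortion $O(L^3D)$, with probability at least $1-d^{-10}$.*

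*Proof.* Use levels $k=0,\dots,J$, where $2^J$ is a large constant multiple of $L^2D$. Then $J=O(L)$. Sample nested partitions of the label space, and a uniform shift $u\in[0,2^J)$.

At level $k$, color each vertex by its part and each weight $x$ by $\lfloor(x+u)/2^k\rfloor$. A *$k$-component* is a component of the pairs whose color differs from the color of 0. It has fewer than $L$ vertices. Its *type* is its colored isomorphism class.

For $k=0,1,\dots,J$, match as many unmatched $k$-components of equal type as possible, using color-preserving isomorphisms. A vertex matched at level $k$ has distortion at most $2^k$, however the matching is completed. This is because pairs leaving its component have the color of 0 on both sides.

The colorings are nested, so components matched earlier contribute equally to the type counts at level $k$. Hence the number of vertices of the first graph left after level $k$ is

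$$n_k=\sum_{\text{types}}(\text{size})\cdot(\text{count in the first graph}-\text{count in the second})_+ .$$

Let $f$ be the promised bijection. Call $i$ *disturbed* if $f$ changes its color or the color of a pair containing it. At most $2L$ such pairs have a nonzero weight on either side, so $i$ is disturbed with probability $O(L\,c_f(i)/2^k)$. A component without disturbed vertices is mapped onto a component of the same type. Thus $\mathbb E\,n_k=O(L^2D/2^k)$.

By Markov's inequality, with probability at least $1/2$ we have $n_J=0$ and total distortion at most $N+\sum_k2^{k+1}n_k=O(L^3D)$. Repeat $O(\log d)$ times and keep the best result. ∎

### C.1. A fine matching and coarse modules

Lemma 8 gives $f_1:F\to F'$ with $\sum_ic_{f_1}(i)\lesssim d$. Put $r=\lceil\sqrt d\rceil+2$. For an integer $t\in[r,2r)$, count

1. the pairs in $F$ or $F'$ whose weight has modulus within 2 of $t$;
2. the pairs for which exactly one of $|e_{ij}|$ and $|e'_{f_1i,f_1j}|$ exceeds $t$.

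Summed over $t$, these counts are $O(Ld+L\sum_ic_{f_1}(i))$. Fix a $t$ for which they are $\lesssim\sqrt d$.

The *coarse weights* are $\mathrm{soft}_t(e)$ and $\mathrm{soft}_t(e')$. The components of their supports are the former and current *modules*. The *length* of a bijection between two modules is its maximum distortion under the coarse weights.

Let $\mathcal U$ be the set of former modules that touch a pair with $\big||e_{ij}|-t\big|\le1$. If a former module $K$ is not in $\mathcal U$, then $\pi K$ is a module. Let $\mathcal U'$ be the set of the remaining current modules, so that $\pi$ maps $\bigcup\mathcal U$ onto $\bigcup\mathcal U'$.

The set $\mathcal U'$ is unknown. However, it is contained in the known set $\mathcal C$ of current modules that touch a pair with $\big||e'_{vw}|-t\big|\le2$. Indeed, the preimage of a module outside $\mathcal C$ is a module outside $\mathcal U$. By the choice of $t$, we have $|\mathcal U|,|\mathcal C|\lesssim\sqrt d$.

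Run Lemma 8, with coarse weights and $D=L$, on each former and current module of equal size. Join the two in a bipartite graph $\mathcal G$ if the returned bijection meets the bound of the lemma. W.h.p., $\mathcal G$ contains $(K,\pi K)$ for every $K\notin\mathcal U$. A path with $s$ edges in $\mathcal G$ yields, by composition, a bijection of length $\lesssim s$.

### C.2. Estimating $\mathcal U'$ from the shared features

Let $d_{\mathcal G}$ be the path metric of $\mathcal G$. For $z\in\mathbb R^{\mathcal C}$ with zero sum on each component of $\mathcal G$, let $\|z\|$ be the minimum cost of transporting $z_+$ to $z_-$. By duality and integrality, $\|z\|$ is the maximum of $\langle z,\varphi\rangle$ over the 1-Lipschitz functions $\varphi:\mathcal C\to\{0,\dots,2d\}$.

For each module $x$, define a vector $p_x\in\mathbb R^{\mathcal C}$, using $\kappa=\lceil\log_2(2d)\rceil+1$.

- If the component of $x$ misses $\mathcal C$, then $p_x=0$.
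- If $x\in\mathcal C$, then $p_x$ is the unit mass at $x$.
- Otherwise, $p_x$ is the probability vector proportional to $d_{\mathcal G}(x,\cdot)^{-\kappa}$.

We claim that $\|p_x-p_y\|=O(\kappa)$ for adjacent $x,y$. We may assume that $s=d_{\mathcal G}(x,\mathcal C)$ is finite. Splitting the sum at distance $2s$ gives

$$\sum_cp_x(c)\,d_{\mathcal G}(x,c)\le2s+|\mathcal C|\,s\,2^{1-\kappa}\le3s .$$

If $s\le2\kappa$, route all the mass through $x$ and $y$, at cost at most $3s+1+3(s+1)$. If $s>2\kappa$, every distance to a point of $\mathcal C$ changes by a factor in $[1-1/s,1+1/s]$. Then $|p_x(c)-p_y(c)|=O(\kappa/s)\,p_x(c)$, and routing the difference through $x$ costs $O(\kappa)$. This proves the claim.

The indicator vector $\chi$ of $\mathcal U'$ satisfies

$$\chi=\sum_{K'\text{ current}}p_{K'}-\sum_{K\notin\mathcal U}p_K+\sum_{K\notin\mathcal U}(p_K-p_{\pi K}),$$

where $K$ ranges over former modules. Only the last sum is unknown.

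Fix one vertex in each $K\notin\mathcal U$. If this vertex belongs to $S_3$, it reveals the module $\pi K$. Define $\hat\chi$ by keeping only the revealed terms of the last sum, multiplied by $1/\beta$.

For a fixed $\varphi$, the error $\langle\hat\chi-\chi,\varphi\rangle$ is a sum of at most $d$ independent centered terms of size $O(\kappa/\beta)$. Hoeffding's inequality and a union bound over at most $(2d+1)^{|\mathcal C|}$ functions give, w.h.p.,

$$\|\hat\chi-\chi\|\lesssim\sqrt{d\,(|\mathcal C|+1)}\lesssim d^{3/4}.$$

Next we round $\hat\chi$. Embed each component of $\mathcal G$ in a random dominating tree. Find the vector $\chi'\in\{0,1\}^{\mathcal C}$ that has the same component sums as $\hat\chi$ and is nearest to it in the transport norm of the trees. This is a dynamic program, since the cost of a tree edge depends only on the number of ones below it.

The vector $\chi$ is feasible, and its expected cost is $O(\log d)\|\hat\chi-\chi\|$. So the best of $O(\log d)$ trials has $\|\chi'-\chi\|\lesssim d^{3/4}$ w.h.p.

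Let $\mathcal W$ be the support of $\chi'$. By integrality of transport, there is a bijection $\iota:\mathcal W\to\mathcal U'$, equal to the identity on $\mathcal W\cap\mathcal U'$, with

$$\sum_{K'\in\mathcal W}d_{\mathcal G}(K',\iota K')\lesssim d^{3/4}.\tag{5}$$

### C.3. Two coarse matchings

Composing $\pi$ with the bijections along the paths of $\iota^{-1}$ maps $\bigcup\mathcal U$ onto $\bigcup\mathcal W$. By Eq. 5, the total coarse distortion of this map is $\lesssim d^{3/4}$. Lemma 8 therefore finds a bijection $f_0$ between these sets with the same bound. Its squared coarse distortions sum to $\lesssim d^{3/2}$.

Now consider the former modules outside $\mathcal U$ and the current modules outside $\mathcal W$. Send $K$ to $\pi K$ if $\pi K\notin\mathcal W$, and to $\iota(\pi K)$ otherwise. This is a perfect matching with $\sum(d_{\mathcal G}-1)\lesssim d^{3/4}$.

Compute a perfect matching $\mathcal M_2$ of these modules that minimizes $\sum d_{\mathcal G}$. It obeys the same bound, and every term $d_{\mathcal G}-1$ is nonnegative. So the lengths of its pairs sum to $\lesssim d$, and their squares sum to $\lesssim d^{3/2}$.

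### C.4. Splicing

Using $\mathcal M_2$ everywhere would ignore all weights below $t$. We use it only to repair $f_1$.

Let $\mathcal M_1$ consist of the pairs $(K,f_1K)$ such that $K\notin\mathcal U$, the set $f_1K$ is a module outside $\mathcal W$, and $c_{f_1}\le r$ on $K$. The lengths of these pairs are at most $r$ and sum to $\lesssim d$. By the choice of $t$, the size of $\mathcal W$ and Markov's inequality, $\mathcal M_1$ misses $\lesssim\sqrt d$ modules.

Thus $\mathcal M_1\cup\mathcal M_2$ consists of cycles and $\lesssim\sqrt d$ alternating paths, each of which begins and ends with an $\mathcal M_2$-edge.

Cut each path into segments that begin and end with $\mathcal M_2$-edges and are separated by single $\mathcal M_1$-edges. End a segment at the first $\mathcal M_2$-edge at which its total length is at least $r$, or at the end of the path. Match the two ends of each segment by composing the bijections along it. Discard the separating edges, and keep all other edges of $\mathcal M_1$. The result is a perfect matching of these modules, and together with $f_0$ it defines $f:F\to F'$.

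There are $\lesssim\sqrt d+d/r\lesssim\sqrt d$ segments. Each has length at most $2r$ plus the length of its last edge. So the segment lengths sum to $\lesssim d$, and their squares sum to $\lesssim d^{3/2}$.

Let $Q$ be the set of vertices matched by $f_0$ or by a segment. Then $|Q|\lesssim\sqrt d$. Coarse weights vanish between different modules, and they differ from the true weights by at most $t$. This gives two bounds.

- For $i\in Q$, the distortion $c_f(i)$ is at most its coarse distortion plus $2t$.
- For $i\notin Q$, we have $c_f(i)\le c_{f_1}(i)\le r$, unless $i$ has a nonzero weight to $Q$ or $fi$ has one to $fQ$. There are at most $2L|Q|$ such exceptions, and each has $c_f(i)\le2t$.

Summing gives $\sum_ic_f(i)\lesssim d$ and

$$\sum_ic_f(i)^2\lesssim r\sum_ic_{f_1}(i)+\sqrt d\,r^2+d^{3/2}\lesssim d^{3/2}.\qquad∎$$

## D. Proof of Theorem 2

Take $\Lambda_0$ to be the complete bipartite graph. Part (b) follows from Propositions 3 and 4 and Eq. 2.

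For part (a), use two batches, so that $S=S_1\cup S_2\subseteq Z$. For $i\in Z$, put $\phi(i)=g(i)$. Let $\hat\pi$ be $g$ on $Z$ and $\pi$ on $F$. By Eqs. 1 and 2, $\pi^{-1}\hat\pi$ is the required symmetry.

Now let $i\in F$. The components of $i$ in the graphs $\{|e|>s\}$, for $s=0,4,\dots,4L$, are nested and have fewer than $L$ vertices. So for some $t\le4L$, the component $K$ of $i$ is the same at levels $t-2$ and $t+2$. Then $\pi K$ is a component of $\{|e'|>t\}$.

Run Lemma 8, with the induced weights and $D=L$, between $K$ and each component of $\{|e'|>t\}$ of the same size. W.h.p. at least one run returns a bijection $f:K\to K'$ of total distortion $O(L^4)$. Take any such $f$ and put $\phi(i)=f(i)$.

Let $K''=\pi^{-1}K'$. Pairs leaving $K''$ have weight at most $t+1$ in modulus, while $K$ is connected by weights of modulus above $t+2$. Since the two sets have the same size, they are equal or disjoint.

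Let $\sigma$ be $\pi^{-1}f$ on $K$, the inverse of that map on $K''\setminus K$, and the identity elsewhere. Weights inside $K$ or $K''$ change by $\lesssim1$ under $\sigma$. Weights leaving either set are $O(L)$ in modulus before and after applying $\sigma$. Labels move by $\lesssim1$.

Thus $\pi\sigma$ has distortion $\lesssim1$ at every vertex of $F$. By Eqs. 1 and 2, $\sigma$ is a $\gamma$-symmetry with $\gamma\lesssim\varepsilon$, and $\phi(i)=\pi(\sigma i)$. ∎

## E. Proof of Theorem 1

### E.1. Upper bound

The loss never exceeds $4d$, so we may assume $n\ge C\ln d$ for a large constant $C$. Put $\varepsilon=C\sqrt{\ln d/n}$.

We use Bernstein's inequality in the following form. For fixed $i$ and $u$, an average of $X_i\langle u,X\rangle$ over at least $n/3$ samples is within $\varepsilon\|u\|_2/2$ of its mean, with probability at least $1-d^{-10}$. In particular, w.h.p. the sample covariances $A$ and $B$ are entrywise within $\varepsilon/2$ of their means, and Eq. 1 holds.

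*The initial candidate graph.* Use four batches $S_0,\dots,S_3$. Let $a_i=(\Sigma_{is})_{s\in S_0}$. Let $\hat a_i$ and $\tilde a_i$ be its estimates from the two halves of the former sample. Put $\hat b_v=(B_{v,\pi s})_{s\in S_0}$ and $u_{xy}=\tilde a_x-\tilde a_y$. Let $\Lambda_0$ consist of the pairs $(i,v)$ with

$$|\langle\hat a_i-\hat b_v,u_{xy}\rangle|\le\varepsilon\|u_{xy}\|_2\quad\text{for all }x,y\in V.$$

The vectors $u_{xy}$ are independent of $\hat a$ and $\hat b$ given $S_0$. So w.h.p. both $\langle\hat a_i-a_i,u_{xy}\rangle$ and $\langle\hat b_{\pi i}-a_i,u_{xy}\rangle$ have modulus at most $\varepsilon\|u_{xy}\|_2/2$, for all $i,x,y$. Hence $\Lambda_0$ is a candidate graph.

Let $x,y\in V$ be at distance $s$ in $\Lambda_0$, and write $z=a_x-a_y$ and $u=u_{xy}$. Summing along the path gives $\langle z,u\rangle\le(s+1)\varepsilon\|u\|_2$. W.h.p., for all $x,y$, we also have $\langle z,u\rangle\ge\|z\|_2^2-\varepsilon\|z\|_2$ and $\|u\|_2\le\|z\|_2+\varepsilon\sqrt d$. Together these yield

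$$\|a_x-a_y\|_2^2\le(s+2)^2\varepsilon^2+2(s+1)\sqrt d\,\varepsilon^2.\tag{6}$$

*The estimator.* Apply Propositions 3 and 4 with this $\Lambda_0$. Let $\hat\pi$ be $g$ on $Z$ and $f$ on $F$, and let $\sigma=\pi^{-1}\hat\pi$. Note that $\sigma Z=Z$. By Eqs. 2 and 6,

$$\sum_i\|a_i-a_{\sigma i}\|_2^2\lesssim\varepsilon^2\sum_i\big(\lambda_i^2+\sqrt d\,\lambda_i\big)\lesssim d^{3/2}\varepsilon^2.\tag{7}$$

*The loss.* Call $(i,j)$ *rough* if $i=j$, or if one of $|E_{ij}|$, $|E_{\sigma i,j}|$, $|E_{\sigma i,\sigma j}|$ exceeds $\omega$. By (P2), each index lies in $O(L^2)$ rough pairs. By Eq. 2, the rough pairs contribute $\lesssim\varepsilon^2\sum_i\lambda_i^2$ to the loss.

For any other pair, write $\Sigma_{ij}-\Sigma_{\sigma i,\sigma j}=x_{ij}+y_{ij}$, where

$$x_{ij}=\Sigma_{ij}-\Sigma_{\sigma i,j},\qquad y_{ij}=\Sigma_{\sigma i,j}-\Sigma_{\sigma i,\sigma j}.$$

If $i,j$ are not both in $Z$, then (P1) and (P2) give $|x_{ij}|\lesssim\lambda_i\varepsilon$ and $|y_{ij}|\lesssim\lambda_j\varepsilon$. If both are in $Z$, then (P3) gives $|x_{ij}+y_{ij}|\lesssim\varepsilon$.

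Apply Lemma 5 to $\Sigma$ and $S_0$, and put $\mathcal O_i=\mathcal O(i,\sigma i)$. In both cases,

$$|x_{ij}+y_{ij}|\lesssim|x_{ij}|\mathbf 1_{j\notin \mathcal O_i}+\lambda_i\varepsilon\mathbf 1_{j\in \mathcal O_i}+|y_{ij}|\mathbf 1_{\sigma i\notin \mathcal O_j}+\lambda_j\varepsilon\mathbf 1_{\sigma i\in \mathcal O_j}.$$

Square and sum over these pairs, and add the rough pairs. Lemma 5 and Eq. 7 give

$$\mathrm{Loss}(\hat\pi)\lesssim\sum_i\|a_i-a_{\sigma i}\|_2^2+\varepsilon^2\sum_i\lambda_i^2\lesssim\frac{d^{3/2}}n.\qquad∎$$

### E.2. Lower bound

Let $d=3p$. Other values of $d$ are handled by adding at most two context features below.

Take $p$ *context* features $z\sim\mathcal N(0,I_p)$ and $2p$ *response* features $\langle w_j,z\rangle+\xi_j$, with independent noises $\xi_j\sim\mathcal N(0,2)$. Draw the coefficients independently as $w_j\sim\mathcal N(0,s^2I_p)$, where $s^2=c_1/(n\sqrt p)$ and $c_1\le1$ is a small constant.

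Since $s^2p\le1$, the covariance has operator norm $O(1)$ with probability $1-o(1)$. Rescaling by a constant brings the norm below 1 and changes the loss by a constant factor.

Group the responses into $p$ pairs. Let $\pi$ fix the context features and swap each pair independently with probability $1/2$.

*Many features are mismatched.* Condition on the $n\times p$ context matrices $U$ and $U'$ of the two samples. The $2n$ observations of one response are then Gaussian, and they are independent and identically distributed across responses. Their covariance has diagonal blocks at least $I$ and off-diagonal block $s^2UU'^\top$.

Centered Gaussians with covariances $\Sigma_1$ and $\Sigma_2$ are within total variation $\frac32\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-I\|_F$ (Devroye et al., 2018). So deleting the off-diagonal block changes the law by $O(s^2\|UU'^\top\|_F)$. The mean of this quantity is $O(s^2n\sqrt p)$, which is at most $1/8$ for small $c_1$.

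Once the block is deleted for both members of a pair, swapping them has no effect on the law of the data. Given the other swaps, the two hypotheses for a pair with no shared member are therefore within total variation $4\cdot\frac18=\frac12$.

A pair has no shared member with probability at least $1/4$. So any estimator mismatches its first member with probability at least $1/16$. It follows that, with probability at least $1/32$, the permutation $\sigma=\pi^{-1}\hat\pi$ moves at least $p/32$ responses.

*Mismatches are costly.* Fix a permutation $\sigma$ that moves at least $p/32$ responses. The variances of context and response features differ by at least 1. If $\sigma$ sends more than $p/64$ features to the other kind, the diagonal alone gives loss at least $p/64\ge s^2p^2/64$.

Otherwise, at least $p/64$ moved responses are sent to responses. By three-coloring the cycles of $\sigma$, we find among them a set $J$ with $|J|\ge p/192$ and $\sigma J\cap J=\emptyset$. There is also a set $K$ of at least $p/2$ context features that are sent to context features. The loss is at least

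$$\sum_{j\in J,\,k\in K}(w_{jk}-w_{\sigma j,\sigma k})^2 .$$

This sum has the law $2s^2\chi^2_{|J||K|}$, so it falls below half its mean with probability $e^{-\Omega(p^2)}$. A union bound over at most $d!$ permutations shows that, with probability $1-o(1)$, every such $\sigma$ has loss $\Omega(s^2p^2)=\Omega(d^{3/2}/n)$.

Under the prior, the norm bound and this lower bound on the loss hold together with probability at least $1/32-o(1)$. Hence some admissible $(\Sigma,\pi)$ satisfies part (b). ∎
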